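# How Fast a Synapse Can Learn from Spike Time Differences: A Kakeya Bound for Additive Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruf and Schmitt proved that a synapse of a noise-free spiking neuron learns a target weight at a geometric rate if each weight change is proportional to the difference of two firing times. We determine how much can be gained by using other functions of this difference as learning windows. We assume that updates are additive, that the weight stays in a fixed compact interval of positive reals, and that the windows are piecewise Lipschitz, with number of pieces and Lipschitz constants polynomial in $1/\varepsilon$. Let $\ell=\log_2(1/\varepsilon)$, and suppose that the window of each cycle is picked from $2^b$ candidates, possibly by a teacher who knows both weight and target. Then accuracy $\varepsilon$ requires at least $\log_2(\ell/(b+\log_2\ell))-O(1)$ cycles. The proof rests on Córdoba's argument for the planar Kakeya problem. For $\log_2\ell\le b\le \ell-1$, a synapse with $b$ bits of memory and a cycle counter attains this bound up to an additive constant. For a single fixed window, the optimal order of convergence is exactly two.

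**Key words:** Hebbian learning, Kakeya problem, lower bound, order of convergence, spiking neuron, temporal coding

## 1. Introduction

When a synapse learns from single spikes, its weight change is determined by the time between a presynaptic and a postsynaptic event. The function that converts this time into a weight change is called the learning window. Ruf and Schmitt [9] analyzed a supervised rule with a linear window. They showed that the weight converges to a target encoded by two presynaptic spikes, reaching accuracy $\varepsilon$ within $O(\log(1/\varepsilon))$ learning cycles. Their rule uses nothing but one time difference. In particular, it does not read the weight that it modifies.

Much has been learned since about related rules (see [5] for a survey). Legenstein and Maass [7] gave a criterion for the convergence of supervised spike-timing-dependent plasticity. Pfister et al. [8] derived windows from a likelihood principle, and Dexheimer et al. [4] proved geometric convergence for an unsupervised rule. In optimization, varying the step size is known to improve the ratio of geometric convergence [11, 1]. We know of no result that limits the speed of all windows for the task of [9].

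The usual arguments do not give such a limit. Brent, Winograd and Wolfe [2] proved that root-finding from function values has order at most two, but they need a rich class of functions. Here only the target and the initial weight are unknown, and an unrestricted learner computes both exactly from two observations. Memory bounds for learning, such as [10], count all bits that a learner retains, whereas here the weight is an exact real number. A lower bound must therefore explain why a rule cannot store its observations in the weight and recover them from later firing times.

In this article we show that this can be done, but only at a certain speed. In the plane of targets and weights, the points with a given time difference form a translate of a hyperbola, and a window slides each of these curves rigidly. How far such a family can be compressed is a Kakeya problem. Córdoba's method [3] shows that a set of area $a$ can be compressed to area about $a^2$ at best, so a cycle can do little more than double the number of correct bits. This holds for additive rules with bounded weights and piecewise Lipschitz windows, and it depends only very weakly on the number and steepness of the pieces.

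Section 2 defines the model and Section 3 proves the lower bound. In Section 4 we match it with a synapse that has bounded memory. In Section 5 we show that order two is already attained by one fixed, discontinuous window. For smooth one-point iterations without memory, one function value yields only order one [6]. It is an old observation in that field that irregular iterations can hide information in the digits of the iterate. Our constructions use this idea, although they cannot read the iterate.

## 2. Assumptions and Definitions

We use the monosynaptic model of [9]. In each learning cycle, spikes arrive at times $t_u$ and $t_0=t_u+\tau$. Each adds a linearly rising potential of slope $w$, and we assume that the neuron fires, at time $t_v$, while these potentials are still linear. We choose units so that the threshold exceeds the resting potential by 1. Put

$$e=1/w-\tau .$$

If $e\le0$, only the first spike contributes and $t_v-t_0=e$. If $e>0$, both contribute and $t_v-t_0=e/2$. Thus functions of $t_v-t_0$ are the same as functions of the *error* $e$. The target weight is $\widetilde w=1/\tau$, and $|w-\widetilde w|=w\widetilde w|e|$.

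The initial weight $w_0$ and the target lie in $[w_{\min},w_{\max}]$, where $0<w_{\min}<w_{\max}$. Hence $\tau$ lies in $J=[1/w_{\max},1/w_{\min}]$. We call $(\tau,w_0)$ an *instance*, and we measure sets of instances by outer Lebesgue measure, written $|\cdot|$. During learning the weight has to stay in a fixed interval $W=[\alpha,\beta]$ with $0<\alpha<w_{\min}$ and $\beta>w_{\max}$. Unless stated otherwise, constants depend only on these four numbers. Logarithms are to base 2.

A *window* is a function $F:\mathbf R\to\mathbf R$. A *rule with $2^b$ choices* is a sequence $\mathcal F_0,\mathcal F_1,\dots$ of sets of at most $2^b$ windows. A *run* of the rule is a sequence with

$$w_{k+1}=w_k+F(e_k),\qquad e_k=1/w_k-\tau,\qquad F\in\mathcal F_k. \tag{1}$$

The run *reaches accuracy $\varepsilon$ within $n$ cycles* if, for some $k\le n$, we have $|e_k|\le\varepsilon$ and $w_0,\dots,w_k\in W$.

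The lower bound puts no restriction on how $F$ is chosen from $\mathcal F_k$. It therefore covers any dependence on the weight that distinguishes at most $2^b$ cases, and also an additional teaching signal of $b$ bits per cycle. The upper bounds use a special case, the *rule with $b$ bits of memory*. Here the synapse has $2^b$ internal states, with a fixed initial state. The window is determined by $k$ and the state, and the next state by $k$, the state and $e_k$.

Let $\Omega=J\times W$, and let $D$ be the interval of values taken by $e$ on $\Omega$. A window has *complexity at most $M$ at accuracy $\varepsilon$* if $\{e\in D:|e|>\varepsilon\}$ can be divided into at most $M$ intervals on each of which the window is $M$-Lipschitz. Jumps between the intervals may have any size. A rule has complexity at most $M$ if all its windows do.

Linear windows and the usual two-sided exponential windows have bounded complexity. An arbitrary function of the time difference, measured on a grid of width $\sigma\le1$, has complexity $O(1/\sigma)$.

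## 3. Limits of Monosynaptic Learning

In this section we bound the set of instances that a rule can learn in $n$ cycles. We first consider one cycle with a window that is constant on the cells of a grid. The proof is Córdoba's $L^2$ argument [3], with hyperbolas in place of lines.

**LEMMA 1.** *Let $0<r\le\min(1/2,1/(2\beta))$ and let $c_i$, $i\in\mathbf Z$, be arbitrary reals. Define $T:\Omega\to\mathbf R^2$ by $T(\tau,w)=(\tau,w+c_i)$ if $ir\le 1/w-\tau<(i+1)r$. Then every Borel set $B\subseteq\mathbf R^2$ satisfies*

$$|T^{-1}B|=O\big(\sqrt{|B|\log(1/r)}\big).$$

*Proof.* Let $S_i$ be the part of $\Omega$ where $ir\le e<(i+1)r$, and let $S_i'=S_i+(0,c_i)$. Only $O(1/r)$ consecutive indices give nonempty sets. If $(\tau,w)\in S_i$, then $\tau+ir$ lies in $X=[1/(2\beta),1/\alpha]$ and

$$|w-1/(\tau+ir)|\le4\beta^2r.$$

In particular, the vertical sections of $S_i'$ have length $O(r)$.

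Suppose that $i\ne j$ and that $S_i'\cap S_j'$ contains a point with first coordinate $\tau$. Then $\tau$ lies in the interval on which both $\tau+ir$ and $\tau+jr$ belong to $X$, and $|h(\tau)|\le8\beta^2r$, where

$$h(\tau)=\frac1{\tau+ir}-\frac1{\tau+jr}+c_i-c_j .$$

On that interval $|h'|\ge2\alpha^3|i-j|r$, whatever the values of $c_i$ and $c_j$. So these $\tau$ are confined to an interval of length $O(1/|i-j|)$. It follows that $|S_i'\cap S_j'|=O(r/(1+|i-j|))$, which also holds for $i=j$.

Summing over $i$ and $j$, we find that $f=\sum_i\mathbf 1_{S_i'}$ satisfies $\int f^2=O(\log(1/r))$. Since translations preserve area, $|T^{-1}B|=\sum_i|S_i'\cap B|=\int_Bf$. The Cauchy–Schwarz inequality completes the proof. □

The main result of this section follows by applying the lemma backwards in time.

**THEOREM 1.** *Let $0<\varepsilon\le1/4$ and $M\ge1$, and consider a rule with $2^b$ choices and complexity at most $M$ at accuracy $\varepsilon$. The set of instances for which some run reaches accuracy $\varepsilon$ within $n$ cycles has measure*

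$$O\big(4^b\,(n+1)\log(M/\varepsilon)\;\varepsilon^{2^{-n}}\big).$$

*Proof.* For a window $F$ put $T_F(\tau,w)=(\tau,w+F(1/w-\tau))$. Define

$$A_n=\{p\in\Omega:|e(p)|\le\varepsilon\},\qquad A_k=A_n\cup\bigcup_{F\in\mathcal F_k}\{p\in\Omega:T_Fp\in A_{k+1}\}\quad(k<n).$$

All instances in question belong to $A_0$.

Let $C_0\ge\max(1,\beta)$ be a Lipschitz constant for $e$ on $\Omega$. Put $r_k=\varepsilon(3C_0M)^{k-n}$, and let $B_k$ be the open $r_k$-neighbourhood of $A_k$ in the plane. The points of $\Omega$ whose error lies in a given interval of length $s$ have area $O(s)$. Hence $|B_n|=O(\varepsilon)$.

Now let $k<n$. The part of $B_k$ outside $\Omega$ has area $O(\varepsilon)$, and so does the part of $\Omega$ where $|e|\le\varepsilon+C_0r_k$. Let $p$ be any other point of $B_k$, and choose $p'\in A_k$ with $|p-p'|<r_k$. Then $p'\notin A_n$, so $T_Fp'\in A_{k+1}$ for some $F\in\mathcal F_k$. Consider the at most $M$ intervals on which this $F$ is $M$-Lipschitz. We distinguish two cases.

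*Case 1: $e(p)$ is within $C_0r_k$ of an endpoint of one of these intervals.* For each $F$, such points $p$ have area $O(Mr_k)=O(\varepsilon)$.

*Case 2: otherwise.* Choose $i$ with $ir_k\le e(p)<(i+1)r_k$. Then $ir_k$ and $e(p')$ lie in the same interval as $e(p)$, and they are at most $2C_0r_k$ apart. Let $T$ be the map of Lemma 1 with $r=r_k$ and $c_j=F(jr_k)$ for all $j$. We obtain

$$|Tp-T_Fp'|<r_k+2C_0Mr_k\le r_{k+1},$$

so $p\in T^{-1}B_{k+1}$. For each $F$, Lemma 1 bounds the area of such points by $O(\sqrt{L|B_{k+1}|})$, where

$$L=\log(1/r_0)=O\big((n+1)\log(M/\varepsilon)\big).$$

Put $\gamma_k=\max(|B_k|,\varepsilon)$. Adding the contributions of all windows, and using $\varepsilon\le\sqrt{L\gamma_{k+1}}$, we get

$$\gamma_k\le\sqrt{K\gamma_{k+1}}\qquad\text{with }K=C\,4^bL$$

for a constant $C$. We may take $C$ so large that also $\gamma_n\le K\varepsilon$. Since $\gamma_k/K\le(\gamma_{k+1}/K)^{1/2}$, it follows that $|A_0|\le\gamma_0\le K\varepsilon^{2^{-n}}$. □

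**COROLLARY 1.** *(a) If a rule as in Theorem 1 reaches accuracy $\varepsilon$ within $n$ cycles on at least half of the instances, then*

$$n\ \ge\ \log\frac{\log(1/\varepsilon)}{b+\log\log(M/\varepsilon)}-O(1). \tag{2}$$

*(b) Let a rule have $2^b$ choices and, at every accuracy $\varepsilon$, complexity bounded by a fixed polynomial in $1/\varepsilon$. Then for almost every instance, each run that stays in $W$ satisfies $|e_n|>2^{-n2^{n+1}}$ for all large $n$.*

*Proof.* (a) Taking logarithms in Theorem 1 gives

$$2^{-n}\log(1/\varepsilon)\le2b+\log(n+1)+\log\log(M/\varepsilon)+O(1).$$

If $n\ge\log\log(1/\varepsilon)$, then (2) is trivial. Otherwise $\log(n+1)\le\log\log(M/\varepsilon)$, and (2) follows.

(b) For $\varepsilon=2^{-n2^{n+1}}$ the bound of Theorem 1 is $O(n^22^{-n})$, with a constant depending on the rule. This is summable, so the Borel–Cantelli lemma applies. □

Part (b) says that the order of convergence is almost always at most two, in the sense that $\limsup_n(\log(1/|e_n|))^{1/n}\le2$. The restriction on the windows is mild. For fixed $b$, the right-hand side of (2) remains $(1-o(1))\log\log(1/\varepsilon)$ as long as $\log\log M\le(\log(1/\varepsilon))^{o(1)}$.

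## 4. Learning with Bounded Memory

We now show that the doubling permitted by Theorem 1 can be achieved. The weight change $w^2e$ would give Newton's iteration for $1/\tau$, but it requires knowledge of $w$. We therefore steer the error so that its value encodes $\tau$, and hence $w$. In each cycle the window decodes the weight and uses its square as slope.

Fix $\kappa$ such that $4/\kappa\le w^2\le\kappa/4$ on $W$; then $\kappa\ge4$. Fix $0<e_*\le1$ such that $\tau+e>0$ and $1/(\tau+e)+\Delta\in W$ whenever $\tau\in J$ and $|e|,|\Delta|\le e_*$. We write $w^+=w+\Delta$ and $e^+$ for the weight and the error after a change $\Delta$. Then

$$e^+=e-\frac{\Delta}{ww^+}. \tag{3}$$

Two elementary kinds of step will be needed.

**LEMMA 2.** *Let $(\tau,w)\in\Omega$. Both of the following steps keep the weight in $W$.*

*(a) (Contracting towards $z$.) If $|z|\le e_*$ and $\Delta=(2/\kappa)(e-z)$, then $e^+-z=\theta(e-z)$ with $1/2\le\theta\le1-8/\kappa^2$.*

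*(b) (Aiming at $y$ with estimate $t$.) If $t\in J$, $|e|,|y|\le e_*/\kappa$ and $\Delta=1/(t+y)-1/(t+e)$, then*

$$|e^+-y|=O(|t-\tau|\,|e-y|).$$

*Moreover, $e-e^+=\theta(e-y)$ with $16/\kappa^2\le\theta\le\kappa^2/16$.*

*Proof.* (a) The weight $w_z=1/(\tau+z)$ lies in $W$, and $\Delta=2(w_z-w)/(\kappa ww_z)$. Since $2/(\kappa ww_z)\le1/2$, the new weight lies between $w$ and $w_z$. Now apply (3).

(b) We have $\Delta=\int_y^e(t+u)^{-2}du$, with integrand in $[4/\kappa,\kappa/4]$. Thus $|\Delta|\le e_*$, and (3) gives the second claim. The first follows from

$$w^+-\frac1{\tau+y}=\int_y^e\big((t+u)^{-2}-(\tau+u)^{-2}\big)\,du. \qquad\square$$

The next lemma provides the doubling. Put $\Gamma=\max(2\kappa^2,\beta^5/\alpha^3)$.

**LEMMA 3.** *Let $z\in\mathbf R$, $H\ne0$, $0<\rho\le1$ and an integer $m\ge0$ satisfy $|z|+\kappa\Gamma^m|H|\le e_*/\kappa$. With $H_j=\Gamma^jH$, define the disjoint intervals*

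$$I_{-1}=\{e:|e-z|\le\rho|H|/\Gamma\},\qquad I_j=\{z-uH_j:1/\kappa\le u\le\kappa\}\quad(0\le j\le m).$$

*There are a window $F$ on $I_{-1}\cup\dots\cup I_{m-1}$ and an $O(1/|H_m|)$-Lipschitz function $g:I_m\to J$ such that the following hold for every $\tau\in J$.*

*(i) For $0\le j\le m$, the window is $O(1)$-Lipschitz on $I_{j-1}$ and satisfies $1/2\le F/H_j\le2$ there. One cycle takes any error in $I_{j-1}$ into $I_j$ and keeps the weight in $W$.*

*(ii) A run started in $I_{-1}$ arrives in $I_m$ with an error $e$ that satisfies $|g(e)-\tau|=O(\rho^{2^m})$.*

We call $I_{-1}$ the *gate*.

*Proof.* First we note that the bound on $F/H_j$ implies the last sentence of (i). The weight stays in $W$ because $|e|,|\Delta|\le e_*$. By (3),

$$\frac{z-e^+}{H_j}=\frac{z-e}{H_j}+\frac{\Delta}{H_jww^+}.$$

The first term has modulus at most $1/\kappa$ and the second lies in $[2/\kappa,\kappa/2]$. Hence $e^+\in I_j$.

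We put $F=H$ on the gate and define $F$ on the other intervals by induction. Consider the run that starts with error exactly $z$. Let $\phi_j(\tau)$ be its error when it is in $I_j$, and let $\omega_j(\tau)=1/(\tau+\phi_j(\tau))$ be its weight. We maintain that these functions are continuously differentiable and that

$$\omega_j'=-\omega_{j-1}^2. \tag{4}$$

This holds for $j=0$, since $\omega_{-1}=1/(\tau+z)$ and $\omega_0=\omega_{-1}+H$.

Suppose that (4) holds for $j$. Then $\phi_j'=\omega_{j-1}^2/\omega_j^2-1$. As $|\omega_j-\omega_{j-1}|\ge|H_j|/2$, we get

$$|\phi_j'|\ge c|H_j|\qquad\text{with }c=\alpha/\beta^2.$$

So $\phi_j$ is strictly monotone. Let $g_j:I_j\to J$ be its inverse, extended continuously by constants on both sides of $\phi_j(J)$. This function is $1/(c|H_j|)$-Lipschitz. If $j<m$, we define

$$F(e)=H_{j+1}+\int_{z-H_j}^e\frac{du}{(g_j(u)+u)^2}\qquad(e\in I_j). \tag{5}$$

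The integrand is at most $\kappa/4$, so the integral has modulus at most $\kappa^2|H_j|/4\le|H_{j+1}|/2$. This gives (i) on $I_j$. Furthermore, $F'(\phi_j(\tau))=\omega_j(\tau)^2$. Differentiating $\omega_{j+1}=\omega_j+F(\phi_j)$ yields

$$\omega_{j+1}'=-\omega_j^2(1+\phi_j')+\omega_j^2\phi_j'=-\omega_j^2,$$

which is (4) for $j+1$. Finally we put $g=g_m$.

It remains to prove (ii). Fix $\tau$ and a run started in the gate. Let $d_j|H_j|$ be the distance from $\phi_j(\tau)$ of its error in $I_j$. On the gate, $\partial e^+/\partial e=(w/w^+)^2\le\Gamma$, so $d_0\le\rho$.

On $I_j$ with $0\le j<m$, the new weight is the function $u\mapsto1/(\tau+u)+F(u)$ of the error. By (5), its derivative has modulus

$$\big|(g_j(u)+u)^{-2}-(\tau+u)^{-2}\big|\le2\beta^3|g_j(u)-\tau|\le\frac{2\beta^3|u-\phi_j(\tau)|}{c|H_j|}.$$

Integrating from $\phi_j(\tau)$, we see that the new weight is within $\beta^3d_j^2|H_j|/c$ of $\omega_{j+1}(\tau)$. Passing from weights to errors costs a factor of at most $\alpha^{-2}$. Therefore

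$$d_{j+1}\le\frac{\beta^5}{\alpha^3\Gamma}\,d_j^2\le d_j^2 .$$

Thus $d_m\le\rho^{2^m}$, and $|g(e)-\tau|\le d_m/c$. □

We shall always finish by aiming from $I_m$ at some $y$ with the estimate $g(e)$. This is the window

$$F(e)=\frac1{g(e)+y}-\frac1{g(e)+e}\qquad(e\in I_m). \tag{6}$$

Its derivative with respect to the estimate is $O(|e-y|)$. Hence it is $O(1)$-Lipschitz whenever $|z|,|y|=O(|H_m|)$.

In the following, $\log^*$ denotes the iterated logarithm.

**THEOREM 2.** *Let $\ell=\log(1/\varepsilon)\ge b+1$. There is a rule with $b$ bits of memory and complexity $O(1)$ that reaches accuracy $\varepsilon$ on every instance within*

$$\log\frac{\ell}{b+1}+O(1+\log^*\ell)$$

*cycles. If $b+1\ge\log\ell$, the last term can be replaced by $O(1)$.*

*Proof.* Let $N(\ell)$ be the least number of cycles at the end of which such a rule guarantees $|e|\le2^{-\ell}$, with all weights in $W$. Contracting towards 0 shows that $N(\ell)=O(\ell+1)$.

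We first show that there are constants $A\ge1$ and $\ell_0$ with

$$N(\ell)\le N(A\lambda)+\log(\ell/\lambda)+4\qquad\text{for }\ell\ge\ell_0,\ \ \log\ell\le\lambda\le\ell. \tag{7}$$

Apply Lemma 3 with

$$z=0,\qquad \rho=2^{-\lambda},\qquad m=\lceil\log(\ell/\lambda)\rceil+1,\qquad H=e_*\kappa^{-2}\Gamma^{-m}.$$

Since $m\le\lambda+2$, the gate has radius at least $2^{-A\lambda}$ for a constant $A$. So it can be reached in $N(A\lambda)$ cycles. After $m+1$ more cycles, $g(e)$ is within $O(2^{-2\ell})$ of $\tau$. One cycle with (6) and $y=0$ then leaves an error of $O(2^{-2\ell})$, which is at most $2^{-\ell}$ for $\ell\ge\ell_0$. In each of these cycles only one interval is in use. We set the window to zero outside that interval, so the complexity is $O(1)$. This proves (7).

Next we use the memory to show that

$$N(A(b+1))=O(1). \tag{8}$$

We may assume that $b$ exceeds a large constant. Contract towards 0 for $O(1)$ cycles, so that $|e|\le e_*/(2\kappa)$. In the next cycle, store $e$ with precision $O(2^{-b})$ and add the constant $h=e_*/\kappa^2$ to the weight. Then $|e^+|\le e_*/\kappa$ and

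$$e-e^+=\frac h{w(w+h)}.$$

The right-hand side is monotone in $w$, with derivative bounded away from zero on $W$. So the stored value and $e^+$ determine $w$, and hence $\tau=1/w-e$, up to $O(2^{-b})$. In the following cycle the synapse leaves the weight unchanged and stores an estimate $t\in J$ of this precision. From then on it aims at 0 with estimate $t$. By Lemma 2(b), each cycle multiplies $|e|$ by at most $O(2^{-b})\le2^{-(b+1)/2}$. Thus $\lceil2A\rceil$ further cycles suffice for (8).

If $b+1\ge\log\ell$, the theorem follows from (7) with $\lambda=b+1$ and (8); the case $\ell<\ell_0$ is trivial. Otherwise we take $\lambda=\log\ell$. With $\ell'=A\log\ell\ge b+1$, inequality (7) gives

$$N(\ell)-\log\ell\le N(\ell')-\log\ell'+O(1).$$

Enlarge $\ell_0$ so that $\ell'\le\ell/2$ for $\ell\ge\ell_0$. After $O(\log^*\ell)$ repetitions we arrive at one of the cases already settled. □

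Theorems 1 and 2 together give the following.

**COROLLARY 2.** *Let $\varepsilon$ be sufficiently small and $\ell=\log(1/\varepsilon)$. Consider rules with $b$ bits of memory and complexity at most $1/\varepsilon$. If $\log\ell\le b\le\ell-1$, the least number of cycles needed to reach accuracy $\varepsilon$ on every instance is*

$$\log\ell-\log b\pm O(1).$$

*If $b<\log\ell$, it is $\log\ell\pm O(\log\log\ell)$. The same holds for rules with $2^b$ choices, and also if only half of the instances have to be learned.*

In the first range, doubling the memory thus saves one cycle, up to a bounded total error. A teacher who knows the solution and sends $b$ new bits in every cycle saves only a constant number of cycles over $b$ bits of internal memory.

## 5. Learning with a Single Window

The rules of the previous section use the cycle number. We now return to the exact form of the rule in [9]: one window, applied in every cycle, with no internal state. The additional difficulty is that a run may start in the middle of a chain of intervals from Lemma 3, where its error is decoded to a wrong value of $\tau$.

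**THEOREM 3.** *There is a window $F$ with $F(0)=0$, and with $0<F(e)/e\le O(1)$ for $e\ne0$, that has complexity $O(\log\log(1/\varepsilon))$ at every accuracy $\varepsilon\le1/4$ and the following property. For every instance, the run $w_{n+1}=w_n+F(e_n)$ stays in $W$, and*

$$|e_n|\le2^{-2^{\,n-7\sqrt n}}$$

*for all $n$ beyond a bound that depends on the instance.*

*Proof.* Let $k_0$ be a large constant. For $k\ge k_0$ put $s_k=2^{-2^{k^2}}$ and $z_k=(-1)^ks_k$. Apply Lemma 3 with

$$z=z_k,\qquad\rho=s_k,\qquad m=2k+3,\qquad H=z_k\kappa^{-3}\Gamma^{-m}.$$

We call the union of the resulting intervals *block $k$*. It lies within $s_k/\kappa^2$ of $z_k$, and all its intervals except the gate lie between $z_k$ and 0. We take $k_0$ so large that, for all $k\geq k_0$, we have $2s_k\le e_*/\kappa$ and $\kappa^2s_{k+1}<s_k/2$, and the gate of block $k$ has radius at least $s_k^3$.

On block $k$ we use the window of Lemma 3, and on its last interval we use (6) with $y=z_{k+1}$. A nonzero error $e$ that lies in no block is called *free*. At a free point we contract, as in Lemma 2(a), towards the $z_k$ of largest modulus that lies strictly between 0 and $e$. Finally, $F(0)=0$.

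The bounds on $F(e)/e$ and the confinement to $W$ follow from Lemmas 2 and 3. The blocks that meet $\{|e|>\varepsilon\}$ have $k^2\le\log\log(2/\varepsilon)$. Each consists of $O(k)$ intervals on which $F$ is $O(1)$-Lipschitz, and $F$ is affine on the gaps. This gives the bound on the complexity.

The behaviour of runs is described by three facts.

*1. A run that enters the gate of block $k$ next enters the gate of block $k+1$.* Indeed, $\rho^{2^m}=s_{k+1}^4$. By Lemmas 3 and 2(b), the step from the last interval ends within $O(s_{k+1}^4)$ of $z_{k+1}$. This is less than $s_{k+1}^3$ if $k_0$ is large.

*2. A run that visits a free point later enters a gate.* Suppose that the step contracts towards $z_k$. The error stays strictly beyond $z_k$. If block $k-2$ exists, then $|e|\le s_{k-2}$, and so

$$|e^+|\le s_k+(1-8/\kappa^2)s_{k-2}<(1-\kappa^{-2})s_{k-2}.$$

Thus the error has passed all of block $k-2$. In either case, the only points between $e^+$ and $z_k$ that are not free belong to the gate of block $k$. The run keeps contracting towards $z_k$ until it enters this gate.

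*3. A run at any point of block $k$ leaves the block within $2k+5$ cycles, and it then lands in no block of index at most $k$.* By Lemma 3(i), it moves through the remaining intervals to the last one. There $|e|\le s_k$. Since $z_{k+1}$ has the opposite sign, $|e|\le|e-z_{k+1}|\le2s_k$. We use the second claim of Lemma 2(b), which holds for any estimate. If $e^+$ has the sign of $e$, then $|e^+|\le(1-16/\kappa^2)s_k$, so $e^+$ is closer to 0 than block $k$. Otherwise $e^+$ is not on the side of block $k$, and $|e^+|\le\kappa^2s_k/8$, so it is closer to 0 than all earlier blocks.

Now consider any run. If its error becomes 0, there is nothing to prove. If it visits a free point, then by facts 2 and 1 it eventually passes through consecutive blocks. If it never visits a free point, then by fact 3 it passes through blocks of strictly increasing index.

In both cases, from some time $n_0$ on the run stays in blocks of increasing index, and it spends at most $2i+5$ cycles in block $i$. As $\sum_{i<k}(2i+5)\le(k+2)^2$, we have $|e_n|\le2s_k$ for $n\ge n_0+(k+2)^2$. For $k=\lfloor\sqrt{n-n_0}\rfloor-2$ we get $k^2\ge n-n_0-6\sqrt n$, and the claim follows for large $n$. □

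Corollary 1(b) applies to this window. Hence its order of convergence is exactly two on almost every instance. No rule with a fixed number of choices and polynomial complexity, keeping the weight in $W$, has a higher order on a set of instances of positive measure.

## 6. Conclusions

For additive rules with bounded weights and windows of polynomial complexity, the $O(\log(1/\varepsilon))$ cycles of [9] can be reduced to $(1+o(1))\log\log(1/\varepsilon)$. Without growing memory or advice, they cannot be reduced further. A synapse that never reads its weight can thus reach the order of Newton's iteration, but it cannot exceed it.

The lower bound depends on the form (1) of the update. For example, if the weight is clipped at a known bound, one large change puts it there. The next error then reveals $\tau$, and learning ends after two cycles. The constructions, for their part, need exact firing times. They show where the limit lies and are not meant as models of biological synapses.

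Two questions remain open. For $b<\log\log(1/\varepsilon)$, our bounds differ by $O(\log\log\log\log(1/\varepsilon))$ cycles. We also do not know whether arbitrary measurable windows can exceed order two. Both questions lead to the logarithm in Lemma 1, which reflects the existence of Besicovitch sets, and to whether a rule can exploit such sets over several cycles.
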